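# Sharp efficiency in multiobjective optimization and the fibers of generic projections

Claude

*Autonomous unpublished manuscript*

**Abstract** By differentiating arcs with respect to the coefficients of a linear perturbation, we bound the failure of sharp efficiency in a semialgebraic problem with $m$ objectives and a feasible set of dimension $d<m$. For almost every perturbation, the multiplicities of the points sharing an objective value add up to at most $\lfloor m/(m-d)\rfloor$, and this bound is optimal. Moreover, by means of Skoda's theorem, we turn the bound into algebraic identities for polynomial data on a smooth variety. This proves, over the complex numbers, the conjecture of Beheshti and Eisenbud that every fiber of a general projection of a smooth projective $d$-fold to $\mathbb P^{d+c}$, $c\ge1$, has Castelnuovo–Mumford regularity at most $d/c+1$. It follows that smooth nondegenerate complex projective varieties satisfy the Eisenbud–Goto inequality up to an additive constant depending only on the dimension. We also bound the generic orders of sharpness in semialgebraic problems with any number of objectives.

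**Keywords** Multiobjective optimization · Sharp efficiency · Generic projection · Integral closure · Castelnuovo–Mumford regularity

## 1 Introduction

The subject of this paper is a constrained multiobjective problem together with its linear perturbations:

$$
(\mathrm{MOP}_A)\qquad \min f^A(x):=f(x)+Ax\quad\text{s.t.}\quad g_i(x)\le0,\ i\in\mathcal I,\quad h_j(x)=0,\ j\in\mathcal J,\quad x\in\Omega .
$$

Here $\Omega\subset\mathbb R^n$ is closed and semialgebraic, the index sets are finite, and $A\in\mathbb R^{m\times n}$. The functions $f=(f_1,\dots,f_m)$, $g_i$ and $h_j$ are continuous and semialgebraic on $\Omega$. Let $S$ be the feasible set. Given $\hat x\in S$, put

$$
\varphi(x):=\max_{1\le k\le m}\{f_k^A(x)-f_k^A(\hat x)\},\qquad \widetilde S:=\{x\in S\mid f^A(x)=f^A(\hat x)\}.
$$

Each of the following notions requires an inequality to hold, with some $\eta>0$, for all $x\in S$ near $\hat x$. The point $\hat x$ is

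- a *local weakly efficient solution* if $\varphi(x)\ge0$;
- a *local properly efficient solution* [1] if $\varphi(x)\ge\eta\|f^A(x)-f^A(\hat x)\|$;
- a *local sharp efficient solution of order $\kappa$* [2,3] if $\varphi(x)\ge\eta\|x-\hat x\|^\kappa$, the order being omitted when $\kappa=1$;
- a *local weak sharp efficient solution* [4] if $\varphi(x)\ge\eta\operatorname{dist}(x,\widetilde S)$.

Such growth conditions underlie the stability analysis of optimization problems; see [5,6]. Zhu [4] derived a multiplier rule that is necessary for weak sharp efficiency under a constraint qualification, and sufficient under convexity assumptions. The rule tests whether linear growth holds. It leaves open how badly linear growth can fail in a typical problem.

For $m=1$, Drusvyatskiy, Ioffe and Lewis [7] showed that a generic linear perturbation of a semialgebraic problem has quadratic growth at every local minimizer. With several objectives the solutions come in families, and degenerate members of a family can survive every small perturbation. Wan [8] studied generic smooth objectives by means of jets; see also Lovison and Pecci [9]. These transversality arguments perturb the higher derivatives as well. For recent work on weak sharp minima with semialgebraic data, see [10].

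When $f$ is locally Lipschitz, weak sharp efficiency is equivalent to proper efficiency together with the local error bound $\operatorname{dist}(x,\widetilde S)\le C\|f^A(x)-f^A(\hat x)\|$. We measure the failure of such bounds by counting the polynomials that violate them.

**Definition 1.1** For $\hat x\in S$, let $J(\hat x)$ be the ideal of all real polynomials $p$ for which there exist $C>0$ and a neighborhood $U$ of $\hat x$ such that

$$
|p(x)|\le C\|f^A(x)-f^A(\hat x)\|,\qquad\forall x\in S\cap U .
$$

The codimension $\mu(\hat x)$ of $J(\hat x)$ in the vector space of all polynomials is called the *multiplicity* of $\hat x$.

A local properly efficient solution is sharp exactly when its multiplicity is one. The multiplicity also records more than the order of growth. For the objective vector $(x_1^2,\dots,x_n^2)$ on $\mathbb R^n$, the origin has order $2$ and multiplicity $n+1$.

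The set $\widetilde S$ is a fiber of a linear projection of the graph of $f$, so our question has a counterpart in projective geometry. Let $X\subset\mathbb P^N$ be a smooth complex projective variety of dimension $d$, and project it generally to $\mathbb P^{d+c}$ with $c\ge1$. Mather [11] proved that each fiber has at most $d/c+1$ points. Lazarsfeld [12, Sect. 7.2] observed that the length of a fiber can nevertheless grow exponentially in $\sqrt d$. Beheshti and Eisenbud [13] bounded another invariant of the fiber by $d/c+1$, and conjectured that the same bound holds for its Castelnuovo–Mumford regularity.

This conjecture bears on the inequality $\operatorname{reg}X\le\deg X-\operatorname{codim}X+1$, proposed by Eisenbud and Goto [14] for nondegenerate varieties. The inequality fails for singular varieties [15] and holds for smooth surfaces [16]. For smooth varieties of dimension at most $14$, it was obtained up to an additive constant in [17,18]. The bounds known to us in arbitrary dimension multiply the degree by a factor that can be as large as about $d$; see [19,20].

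Our main purpose is to show that the multiplicity obeys Mather's bound in all dimensions, and that its complex version controls the fiber as a scheme. If $d=\dim S<m$, then for almost every $A$ the multiplicities on each set $\widetilde S$ add up to at most $m/(m-d)$ (Theorem 3.1). No convexity, differentiability or constraint qualification is needed. The complex version (Theorem 3.2) proves the Beheshti–Eisenbud conjecture over $\mathbb C$ (Theorem 3.3). It also gives

$$
\operatorname{reg}X\le\deg X-\operatorname{codim}X+1+d\,4^d
$$

for every smooth nondegenerate complex projective variety of dimension $d$ (Theorem 3.4). We do not remove the additive constant. Finally, for semialgebraic problems with arbitrary $m$, the same differentiation argument bounds the generic orders of all local weakly efficient solutions (Theorem 3.5).

Section 2 collects the tools from real and complex algebraic geometry. Section 3 contains the theorems, their proofs, and two examples showing that the bounds for $(\mathrm{MOP}_A)$ are attained.

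## 2 Preliminaries

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We write $\mathbb K[\xi]$ for the polynomial ring in $\xi=(\xi_1,\dots,\xi_n)$, $\mathfrak m_z$ for the ideal of functions vanishing at a point $z$, and $\mathbf e_1,\dots,\mathbf e_m$ for the standard basis of $\mathbb K^m$. The codimension of an ideal always means its codimension as a vector subspace. For a power series or Puiseux series in $t$, the order $\operatorname{ord}$ is the least exponent that occurs, with $\operatorname{ord}0=\infty$. The order of a vector is the least order of its entries. Varieties are irreducible.

Call an ideal $J\subset\mathfrak m_z$ of $\mathbb K[\xi]$ *local at $z$* if $qp\in J$ and $q(z)\ne0$ imply $p\in J$. The ideal $J(\hat x)$ is local at $\hat x$. If $J$ is local at $z$ and has finite codimension, then every $q\notin\mathfrak m_z$ is a non-zero-divisor, hence a unit, in $\mathbb K[\xi]/J$. This quotient is therefore a local Artinian algebra. Consequently, if ideals $J_z$, $z\in Z$, are local at distinct points and their intersection has finite codimension, then $Z$ is finite and

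$$
\mathfrak m_z^{\operatorname{codim}J_z}\subset J_z,\qquad \sum_{z\in Z}\operatorname{codim}J_z=\operatorname{codim}\bigcap_{z\in Z}J_z . \tag{2.1}
$$

The equality is the Chinese remainder theorem.

We use the following facts about semialgebraic sets.

**Theorem 2.1** [21] *Let $G\subset\mathbb R^N$ be semialgebraic.*

(i) *If $z\in\operatorname{cl}G$, there is a real analytic curve $z(t)$, defined near $0$, with $z(0)=z$ and $z(t)\in G$ for small $t>0$.*

(ii) *The set $G$ lies in a complex algebraic set of dimension $\dim G$ defined by real polynomials.*

(iii) *The set $G$ is a finite union of semialgebraic submanifolds $M$. For each $M$, there are finitely many polynomials that vanish on $M$ and whose gradients span the normal space of $M$ at every point.*

(iv) *A semialgebraic set-valued map on $(0,\varepsilon)$ with nonempty values has a semialgebraic selection. For small $t$, its coordinates are given by convergent Puiseux series.*

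Statement (iii) follows by induction on the dimension: outside a subset of lower dimension, $G$ is an open part of the nonsingular locus of its Zariski closure.

Let $\mathbb F\subset\mathbb K$ be a countable subfield. A matrix is *generic over $\mathbb F$* if its entries are algebraically independent over $\mathbb F$. Almost every matrix has this property.

**Theorem 2.2** [22, Chap. VIII] *Let $\mathbb F\subset\mathbb L\subset\mathbb L'$ be fields of characteristic zero. Every map from a transcendence basis of $\mathbb L/\mathbb F$ into $\mathbb L'$ extends uniquely to a derivation $\mathbb L\to\mathbb L'$ that vanishes on $\mathbb F$.*

Thus, if $A\in\mathbb K^{m\times n}$ is generic over $\mathbb F$, there are derivations $D_{ij}:\mathbb K\to\mathbb K$ that vanish on $\mathbb F$, send the entry $A_{ij}$ to $1$, and send the other entries to $0$. They need not be continuous. We let them act on formal series coefficient by coefficient. They remain derivations, and

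$$
\operatorname{ord}D_{ij}a\ge\operatorname{ord}a,\qquad D_{ij}(Ax)=AD_{ij}x+x_j\mathbf e_i . \tag{2.2}
$$

Next, let $X$ be a smooth complex variety of dimension $d\ge1$, and let $\mathcal O_{X,z}$ be its local ring at a closed point $z$. An *arc at $z$* is a local $\mathbb C$-algebra homomorphism $\gamma:\mathcal O_{X,z}\to\mathbb C[[t]]$. For an ideal $I\subset\mathcal O_{X,z}$, put

$$
\overline I:=\Big\{h\in\mathcal O_{X,z}\ \Big|\ \operatorname{ord}\gamma(h)\ge\min_{g\in I}\operatorname{ord}\gamma(g)\text{ for every arc }\gamma\text{ at }z\Big\}. \tag{2.3}
$$

This is the integral closure of $I$ [23]. We need Skoda's theorem in the form stating that the multiplier ideal of $I^d$ is contained in $I$.

**Theorem 2.3** [12, Theorem 9.6.21] *Let $I$ be an $\mathfrak m_z$-primary ideal and $\sigma:Y\to X$ a log resolution of $I$. For a prime divisor $E\subset\sigma^{-1}(z)$, let $v_E$ denote the order of vanishing along $E$, and let $k_E$ be the order along $E$ of the Jacobian determinant of $\sigma$. If $h\in\mathcal O_{X,z}$ satisfies*

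$$
v_E(h)\ge d\,v_E(I)-k_E
$$

*for every such $E$, then $h\in I$.*

Finally, a coherent sheaf $\mathcal G$ on a projective space is *$r$-regular* if $H^i(\mathcal G(r-i))=0$ for all $i\ge1$. For a subscheme $Z\subset\mathbb P^N$, the inequality $\operatorname{reg}Z\le r$ means that its ideal sheaf is $r$-regular. When $Z$ is finite and $r\ge1$, this says that the forms of degree $r-1$ restrict onto $H^0(\mathcal O_Z(r-1))$. If a vector bundle $\mathcal G$ on complex projective space is $r$-regular, then $\Lambda^j\mathcal G$ is $jr$-regular; see [12, Sect. 1.8].

## 3 Main results

We begin with a counting lemma for arcs, valid over both $\mathbb R$ and $\mathbb C$. Its real case bounds the multiplicities in $(\mathrm{MOP}_A)$. Its complex case, combined with Theorem 2.3, gives the results on projections.

**Lemma 3.1** *Let $A\in\mathbb K^{m\times n}$ be generic over $\mathbb F$, let $y\in\mathbb K^m$, and let $0\le d<m$. Let $\Gamma$ be a family of pairs $\gamma=(x,u)\in\mathbb K[[t]]^n\times\mathbb K[[t]]^m$ such that each field $\mathbb F(x,u)$ has transcendence degree at most $d$ over $\mathbb F$. Then the ideal*

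$$
J_\Gamma:=\{p\in\mathbb K[\xi]\mid \operatorname{ord}p(x)\ge\operatorname{ord}(u+Ax-y),\ \forall(x,u)\in\Gamma\}
$$

*has codimension at most $m/(m-d)$.*

*Proof* It suffices to treat finite families. Indeed, once the bound is known for them, a finite subfamily whose ideal has the largest codimension defines the same ideal as $\Gamma$.

Put $c:=m-d$ and $O:=\mathbb K[[t]]$. Let $T$ be the submodule of $\mathbb K[\xi]^m$ generated by

$$
g_{ij}(\xi):=\xi_j\mathbf e_i-D_{ij}y,\qquad 1\le i\le m,\quad 1\le j\le n.
$$

Modulo $T$, each $\xi_j\mathbf e_i$ equals a constant vector. By induction on the degree, so does every element of $\mathbb K[\xi]^m$. Hence

$$
\dim_{\mathbb K}\mathbb K[\xi]^m/T\le m. \tag{3.1}
$$

Fix $\gamma=(x,u)\in\Gamma$ and put $e:=\operatorname{ord}(u+Ax-y)$, with the convention $t^\infty=0$. By (2.2),

$$
D_{ij}u+AD_{ij}x+g_{ij}(x)=D_{ij}(u+Ax-y)\in t^eO^m. \tag{3.2}
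$$

By Theorem 2.2, the derivations $\mathbb F(x,u)\to\mathbb K((t))$ that vanish on $\mathbb F$ form a $\mathbb K((t))$-vector space of dimension at most $d$. The map $D\mapsto Du+ADx$ is linear on this space. Thus the vectors $D_{ij}u+AD_{ij}x$ span a subspace of $\mathbb K((t))^m$ of dimension at most $d$. Let $L_\gamma$ be its intersection with $O^m$.

The module $O^m/L_\gamma$ is torsion-free, hence free. The image $L_\gamma(0)$ of $L_\gamma$ in $O^m/tO^m=\mathbb K^m$ has dimension at most $d$. From (3.2) we get

$$
g(x)\in L_\gamma+t^eO^m,\qquad\forall g\in T. \tag{3.3}
$$

Since $\Gamma$ is finite, we can choose $w_1,\dots,w_c\in\mathbb K^m$ that are linearly independent modulo $L_\gamma(0)$ for every $\gamma\in\Gamma$. By Nakayama's lemma, their classes form part of a basis of each free module $O^m/L_\gamma$.

Suppose that $p_1w_1+\dots+p_cw_c\in T$, where $p_l\in\mathbb K[\xi]$. Reading (3.3) in such a basis gives $p_l(x)\in t^eO$ for every $l$ and every $\gamma$. Thus $p_1,\dots,p_c\in J_\Gamma$. In other words, the kernel of

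$$
\mathbb K[\xi]^c\longrightarrow\mathbb K[\xi]^m/T,\qquad(p_1,\dots,p_c)\longmapsto\sum_lp_lw_l,
$$

is contained in $J_\Gamma^{\oplus c}$. Together with (3.1), this gives $c\operatorname{codim}J_\Gamma\le m$. □

**Theorem 3.1** *Assume that $d:=\dim S<m$. For almost every $A\in\mathbb R^{m\times n}$ and every $\hat x\in S$, the set $\widetilde S$ is finite and*

$$
\sum_{\tilde x\in\widetilde S}\mu(\tilde x)\le\frac m{m-d}. \tag{3.4}
$$

*For these $A$, every local properly efficient solution $\hat x$ of $(\mathrm{MOP}_A)$ is a local sharp efficient solution of order $\mu(\hat x)$.*

*Proof* The graph $G:=\{(x,f(x))\mid x\in S\}$ has dimension $d$. Let $\mathbb F$ be generated by the coefficients of finitely many equations for the algebraic set in Theorem 2.1(ii). Let $A$ be generic over $\mathbb F$, and put $y:=f^A(\hat x)$.

Let $\Gamma$ consist of the Taylor series of all analytic curves $(x(t),u(t))$ that lie in $G$ for small $t>0$. These series satisfy the equations just chosen, so they meet the transcendence degree assumption of Lemma 3.1.

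We show that $J_\Gamma\subset J(\tilde x)$ for every $\tilde x\in\widetilde S$. If $p\notin J(\tilde x)$, then $(\tilde x,f(\tilde x),0)$ lies in the closure of the semialgebraic set

$$
\{(x,u,s)\mid(x,u)\in G,\ s>0,\ \|u+Ax-y\|<s|p(x)|\}.
$$

Theorem 2.1(i) provides an analytic curve in this set with $s(0)=0$. Along it, $\operatorname{ord}p(x)<\operatorname{ord}(u+Ax-y)$. Therefore $p\notin J_\Gamma$.

By Lemma 3.1, the intersection of the ideals $J(\tilde x)$ has codimension at most $m/(m-d)$. Now (2.1) gives the finiteness of $\widetilde S$ and (3.4). It also gives $(\xi_j-\hat x_j)^{\mu(\hat x)}\in J(\hat x)$ for every $j$. Hence

$$
\|x-\hat x\|^{\mu(\hat x)}\le C\|f^A(x)-f^A(\hat x)\|
$$

for $x\in S$ near $\hat x$. The last assertion follows from the definition of proper efficiency. □

The next example shows that the integer part of $m/(m-d)$ cannot be lowered.

*Example 3.1* Let $1\le d<m$ and $r:=\lfloor m/(m-d)\rfloor$. Choose injective linear maps $B_1,\dots,B_r:\mathbb R^d\to\mathbb R^m$ whose images $L_s$ meet $-\mathbb R^m_+$ only at the origin, and for which $\mathbb R^m\to\bigoplus_s\mathbb R^m/L_s$ is onto. The first requirement defines a nonempty open set. The second holds generically because $r(m-d)\le m$.

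Let $S\subset\mathbb R^d$ be a union of $r$ disjoint closed balls with centers $a_s$, and put $f(x):=B_s(x-a_s)$ on the $s$th ball. Consider the linear system

$$
(B_s+A)z_s-y=-Aa_s,\qquad s=1,\dots,r,
$$

in the unknowns $(z_1,\dots,z_r,y)$. It has full row rank at $A=0$, so it has a small solution for every small $A$. The $r$ points $a_s+z_s$ are local sharp efficient solutions with the same value $y$.

When $m>2d$, the right side of (3.4) is less than two. This has the following consequence.

**Corollary 3.1** *Assume that $f$ is locally Lipschitz and $m>2\dim S$. For almost every $A$, the local properly efficient, weak sharp efficient and sharp efficient solutions of $(\mathrm{MOP}_A)$ coincide.*

*Remark 3.1* The idea behind (3.1), that linear perturbations force a quotient module to be spanned by constant vectors, goes back to Mather [11]. It is also central in [13]. Lemma 3.1 tests the module on all arcs, including singular ones. This detects the whole ideal in Definition 1.1 without a classification of singularities.

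We now pass from inequalities to identities. The next lemma shows that the colength of $\overline I$ controls $I$ itself.

**Lemma 3.2** *Let $X$ be a smooth complex variety of dimension $d\ge1$, let $I\subset\mathcal O_{X,z}$ be $\mathfrak m_z$-primary, and put $\mu:=\dim_{\mathbb C}\mathcal O_{X,z}/\overline I$. Then $\mathfrak m_z^\mu\subset I$.*

*Proof* Fix a divisor $E$ as in Theorem 2.3, and write

$$
v:=v_E,\qquad a:=v(\mathfrak m_z)\ge1,\qquad e:=v(I).
$$

Testing (2.3) on an arc that crosses $E$ transversally at a general point shows that $v(h)\ge e$ for all $h\in\overline I$.

Every regular system of parameters contains an element of value $a$. Fix such an element $z_1$. Among its completions $z_1,\dots,z_d$ to a regular system of parameters, choose one that maximizes

$$
\sum_{i=2}^d\min\{w_i,e\},\qquad w_i:=v(z_i). \tag{3.5}
$$

We claim that the elements

$$
z_1^j\quad(j\ge0,\ ja<e),\qquad z_1^jz_i\quad(i\ge2,\ j\ge0,\ ja+w_i<e) \tag{3.6}
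$$

are linearly independent modulo $\overline I$.

Otherwise, a nontrivial linear combination of them has value at least $e$. Let $\omega<e$ be the least value of a term that occurs in it. The sum of the terms of value $\omega$ then has value greater than $\omega$. This sum has the form

$$
b_1z_1^{j_1}+\sum_{i=2}^db_iz_1^{j_i}z_i,\qquad b_i\in\mathbb C, \tag{3.7}
$$

and at least two of its coefficients are nonzero. Among the indices $i\ge2$ with $b_i\ne0$, choose an index $l$ for which $j_l$ is least. If $b_1\ne0$, then $j_1a=j_la+w_l$, so $j_1>j_l$.

Dividing (3.7) by $z_1^{j_l}$ therefore gives an element $z_l'\in\mathfrak m_z$ whose linear part contains $z_l$ with the nonzero coefficient $b_l$. Replacing $z_l$ by $z_l'$ gives another regular system of parameters. But $v(z_l')>\omega-j_la=w_l$ and $w_l<e$, which contradicts the maximality of (3.5). The claim follows.

Counting the elements (3.6), we obtain

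$$
a\mu\ge e+\sum_{i=2}^d(e-w_i)=de-\sum_{i=2}^dw_i. \tag{3.8}
$$

Put $w_1:=a$, and let $s$ be a local equation of $E$ at a general point. There $\sigma^*z_i=s^{w_i}u_i$ with units $u_i$. Since $ds$ can occur only once in a wedge product, the form $\sigma^*(dz_1\wedge\dots\wedge dz_d)$ is divisible by $s^{w_1+\dots+w_d-1}$. Thus

$$
k_E\ge a-1+\sum_{i=2}^dw_i\ge\sum_{i=2}^dw_i.
$$

Together with (3.8), this shows that $v(h)\ge a\mu\ge de-k_E$ for every $h\in\mathfrak m_z^\mu$. Since $E$ was arbitrary, Theorem 2.3 gives $h\in I$. □

**Theorem 3.2** *Let $X\subset\mathbb C^n$ be a smooth affine variety of dimension $d$, where $1\le d<m$, and let $f:\mathbb C^n\to\mathbb C^m$ be polynomial. Assume that both are defined over a countable field $\mathbb F$ and that $A$ is generic over $\mathbb F$. For $y\in\mathbb C^m$, let $I$ be the ideal of the coordinate ring $\mathbb C[X]$ generated by the functions $f_k^A-y_k$. Then the zero set $Z$ of $I$ is finite, and the numbers $\mu_z:=\dim\mathcal O_{X,z}/\overline{I_z}$ satisfy*

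$$
\sum_{z\in Z}\mu_z\le\frac m{m-d},\qquad \mathfrak m_z^{\mu_z}\subset I_z,\quad\forall z\in Z. \tag{3.9}
$$

*Moreover, $\mathbb C[X]/I$ is spanned by the polynomials of degree at most $\lfloor d/(m-d)\rfloor$.*

*Proof* For $z\in Z$, let $J_z$ be the preimage of $\overline{I_z}$ in $\mathbb C[\xi]$. This ideal is local at $z$. Apply Lemma 3.1 to all pairs $(x,f(x))$, where $x$ is an arc of $X$ at a point of $Z$. The transcendence degree assumption holds because $X$ and $f$ are defined over $\mathbb F$. By (2.3), the resulting ideal is $\bigcap_zJ_z$.

It follows from (2.1) that $Z$ is finite and that $\sum_z\operatorname{codim}J_z\le m/(m-d)$. Polynomials not vanishing at $z$ are already invertible modulo $J_z$, so $\mathbb C[\xi]/J_z=\mathcal O_{X,z}/\overline{I_z}$. This proves the inequality in (3.9). Since $Z$ is finite, each $I_z$ is $\mathfrak m_z$-primary, and Lemma 3.2 proves the inclusion.

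We have $\mathbb C[X]/I=\prod_{z\in Z}\mathcal O_{X,z}/I_z$. Fix $z\in Z$. For each $z'\in Z\setminus\{z\}$, choose an affine function $\ell_{z'}$ that vanishes at $z'$ but not at $z$. By (3.9), the polynomial $q:=\prod_{z'\ne z}\ell_{z'}^{\mu_{z'}}$ is a unit in the factor at $z$ and is zero in the other factors. The factor at $z$ is spanned by the polynomials of degree at most $\mu_z-1$, hence also by their products with $q$. These products have degree at most

$$
\sum_{z'\in Z}\mu_{z'}-1\le\frac d{m-d}. \qquad\square
$$

*Remark 3.2* Suppose that $(\mathrm{MOP}_A)$ has polynomial objectives and that $S$ lies in a variety $X$ as above, for instance $X=\mathbb C^n$ with $n<m$. For almost every real $A$, Theorem 3.2 then certifies growth by polynomial identities. If $\hat x\in S$ and $\beta$ is a multi-index with $|\beta|=\lfloor m/(m-d)\rfloor$, there are polynomials $q,a_1,\dots,a_m$ with $q(\hat x)\ne0$ and

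$$
q(x)(x-\hat x)^\beta=\sum_{k=1}^ma_k(x)\big(f_k^A(x)-f_k^A(\hat x)\big),\qquad\forall x\in X.
$$

The exponent in Lemma 3.2 is optimal. For $I=(z_1^2,\dots,z_d^2)$ we have $\mu=d+1$ and $z_1\cdots z_d\notin I$. The colength of this ideal is $2^d$, which explains why (3.9) is compatible with the long fibers in [12].

We can now prove the conjecture of Beheshti and Eisenbud. As usual, a property holds for a *general* projection if it holds for all matrices in a nonempty Zariski open set.

**Theorem 3.3** *Let $X\subset\mathbb P^N$ be a smooth complex projective variety of dimension $d\ge1$, and let $c\ge1$. Every scheme-theoretic fiber $Z$ of a general linear projection $X\to\mathbb P^{d+c}$ satisfies*

$$
\operatorname{reg}Z\le\frac dc+1.
$$

*Proof* Put $m:=d+c$ and $r:=\lfloor d/c\rfloor+1$. Let $\mathcal U$ be the nonempty Zariski open set of $(m+1)\times(N+1)$ matrices $B$ whose rows have no common zero on $X$. Each $B\in\mathcal U$ defines a finite morphism $\pi_B:X\to\mathbb P^m$.

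First let $B\in\mathcal U$ be generic over a countable field of definition $\mathbb F$ of $X$. Consider any fiber $Z$ of $\pi_B$. After permuting the rows, we may assume that it lies over a point $[1:y]$ with $y\in\mathbb C^m$. Let $B_0$ be the first row of $B$, and let $A$ consist of the other rows.

Intersect the affine cone over $X$ with the hyperplane $B_0x=1$. The result is a smooth affine variety $X_0\cong X\setminus\{B_0x=0\}$ defined over $\mathbb F(B_0)$. The matrix $A$ is generic over this field, and $Z$ is the subscheme $Ax=y$ of $X_0$. By Theorem 3.2 with $f=0$, the polynomials of degree at most $r-1$ restrict onto $H^0(\mathcal O_Z)$. Homogenizing with $B_0x$ gives $\operatorname{reg}Z\le r$.

It remains to see that the conclusion is Zariski open in $B$. The morphism

$$
\Pi:X\times\mathcal U\to\mathbb P^m\times\mathcal U,\qquad(x,B)\mapsto(\pi_B(x),B),
$$

is proper with finite fibers, hence finite. Let $\mathcal C$ be the coherent cokernel of

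$$
H^0(\mathcal O_{\mathbb P^N}(r-1))\otimes\mathcal O_{\mathbb P^m\times\mathcal U}\longrightarrow\Pi_*\mathcal O_{X\times\mathcal U}(r-1).
$$

Direct image under a finite morphism commutes with base change. Hence the support of $\mathcal C$ consists exactly of the points whose fiber is not $r$-regular. Its projection to $\mathcal U$ is closed and contains no matrix generic over $\mathbb F$. The complement is the required nonempty open set. □

The passage from fibers to the variety itself uses Lazarsfeld's construction [16], as extended by Kwak [17]. We include the argument. Its only new ingredient is Theorem 3.3.

**Theorem 3.4** *Let $X\subsetneq\mathbb P^N$ be a smooth complex projective variety of dimension $d\ge1$ that lies in no hyperplane. Then*

$$
\operatorname{reg}X\le\deg X-\operatorname{codim}X+1+C_d,\qquad C_d:=\sum_{j=3}^d(j-2)\binom{d+j-1}{j}\le d\,4^d.
$$

*Proof* Let $V$ be the space of linear forms on $\mathbb P^N$. Since $X$ is smooth, some subspace $V'\subset V$ of dimension $\min\{N+1,2d+2\}$ embeds $X$. Apply Theorem 3.3 with $c=1$ to this embedding. We obtain a subspace $V_0\subset V'$ of dimension $d+2$ defining a finite morphism $\pi:X\to\mathbb P^{d+1}$, such that $\operatorname{Sym}^dV'$ restricts onto $H^0(\mathcal O_Z(d))$ for every fiber $Z$.

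Write $V'=V_0\oplus W'$ and $V=V_0\oplus W_1$ with $W'\subset W_1$. Then $\dim W'\le d$ and $\dim W_1=\operatorname{codim}X-1$. Put $W_0:=\mathbb C$ and $W_j:=\operatorname{Sym}^jW'$ for $2\le j\le d$.

On a fiber, the elements of $V_0$ are constant multiples of one nonvanishing linear form. The preceding surjectivity and Nakayama's lemma therefore give an exact sequence

$$
0\to\mathcal G\to\mathcal F\to\pi_*\mathcal O_X\to0,\qquad\mathcal F:=\bigoplus_{j=0}^dW_j\otimes\mathcal O_{\mathbb P^{d+1}}(-j). \tag{3.10}
$$

The sheaf $\pi_*\mathcal O_X$ is Cohen–Macaulay of codimension one. Thus $\mathcal G$ is a vector bundle of rank $\rho:=\sum_j\dim W_j$, and

$$
\det\mathcal G=\mathcal O\Big(-\deg X-\sum_jj\dim W_j\Big).
$$

Dualizing (3.10) and using duality for the finite morphism $\pi$, we get

$$
0\to\mathcal F^*\to\mathcal G^*\to\pi_*\omega_X(d+2)\to0. \tag{3.11}
$$

We check that $H^i(\mathcal G^*(-2-i))=0$ for $1\le i\le d+1$.

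- For $1\le i<d$, this follows from (3.11) and the Kodaira vanishing $H^i(\omega_X(d-i))=0$.
- For $i=d$, the group is dual to $H^1(\mathcal G)$. This vanishes because $H^0(\mathcal F)\to H^0(\mathcal O_X)=\mathbb C$ is onto and $H^1(\mathcal F)=0$.
- For $i=d+1$, the group is dual to $H^0(\mathcal G(1))$. This is the kernel of $V\to H^0(\mathcal O_X(1))$, which is zero because $X$ lies in no hyperplane.

Hence $\mathcal G^*$ is $(-2)$-regular. It follows that $\mathcal G\cong\Lambda^{\rho-1}\mathcal G^*\otimes\det\mathcal G$ is $s$-regular, where

$$
\begin{aligned}
s&:=-2(\rho-1)+\deg X+\sum_jj\dim W_j\\
&=\deg X-\operatorname{codim}X+1+\sum_{j=3}^d(j-2)\dim W_j.
\end{aligned}
$$

Note that $s>0$, since $\deg X>\operatorname{codim}X$.

As $H^1(\mathcal G(s-1))=0$, sequence (3.10) shows that every section of $\mathcal O_X(s-1)$ is the restriction of a form on $\mathbb P^N$. For $1\le i\le d$, it also embeds $H^i(\mathcal O_X(s-1-i))$ into $H^{i+1}(\mathcal G(s-1-i))=0$. These two facts give $\operatorname{reg}X\le s$. Finally, $\dim W_j\le\binom{d+j-1}{j}$ for $j\ge2$, and $\sum_{j=0}^d\binom{d+j-1}{j}=\binom{2d}{d}\le4^d$. □

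We return to $(\mathrm{MOP}_A)$. Theorem 3.1 requires $m>\dim S$, and its growth conclusion requires proper efficiency. Without these assumptions, the derivations $D_{ij}$ can still be combined with the Fermat rule to bound the orders. For a local weakly efficient solution $\tilde x$, let $\kappa(\tilde x)$ be the least positive integer $\kappa$ such that $\tilde x$ is sharp of order $\kappa$, and put $\kappa(\tilde x):=\infty$ if there is none.

**Theorem 3.5** *Let $m$ be arbitrary. For almost every $A\in\mathbb R^{m\times n}$ and every $y\in\mathbb R^m$,*

$$
\sum_{\tilde x}\big(\kappa(\tilde x)-1\big)\le m, \tag{3.12}
$$

*where the sum runs over the local weakly efficient solutions of $(\mathrm{MOP}_A)$ with $f^A(\tilde x)=y$. In particular, each of them is sharp of order $m+1$.*

*Proof* Decompose the graph $G$ of $f|_S$ as in Theorem 2.1(iii). Let $\mathbb F$ be generated by the coefficients of the polynomials occurring there, and let $A$ be generic over $\mathbb F$.

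Let $\tilde x$ be a local weakly efficient solution with value $y$. If it is isolated in $S$, then $\kappa(\tilde x)=1$, so assume that it is not. For small $t>0$, put

$$
v(t):=\min\Big\{\max_k\{f_k^A(x)-y_k\}\ \Big|\ x\in S,\ \|x-\tilde x\|=t\Big\}\ge0.
$$

Choose a semialgebraic minimizer $x(t)$, and put $u(t):=f(x(t))$ and $\alpha:=\operatorname{ord}v\in(0,\infty]$. For small $t$, the pair $(x,u)$ stays in one manifold $M$ of the decomposition, with associated polynomials $q_l$. The set of active indices, those $k$ for which

$$
u_k+(Ax)_k-y_k=v, \tag{3.13}
$$

is also constant.

The function $\|x-\tilde x\|$ has derivative one along the curve, so its differential on $M$ is nonzero there. The Fermat rule for a maximum of smooth functions on a manifold gives

$$
(A^{\mathsf T}\lambda,\lambda)=\theta\Big(\frac{x-\tilde x}{t},0\Big)+\sum_l\sigma_l\nabla q_l(x,u), \tag{3.14}
$$

where $\lambda\ge0$ is supported on the active indices and $\sum_k\lambda_k=1$. By Theorem 2.1(iv), we may regard (3.13) and (3.14) as identities of Puiseux series. Pairing (3.14) with the velocity $(x',u')$ gives $\theta=v'$. Thus $\operatorname{ord}\theta=\alpha-1$.

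Applying $D_{ij}$ to $q_l(x,u)=0$ shows that $(D_{ij}x,D_{ij}u)$ is orthogonal to $\nabla q_l(x,u)$. Pairing (3.14) with this vector therefore yields

$$
\operatorname{ord}\langle\lambda,D_{ij}u+AD_{ij}x\rangle\ge\alpha-1.
$$

Now apply $D_{ij}$ to (3.13), multiply by $\lambda_k$, and sum over the active indices. By (2.2),

$$
\operatorname{ord}\langle\lambda,x_j\mathbf e_i-D_{ij}y\rangle\ge\alpha-1. \tag{3.15}
$$

Take finitely many distinct solutions $\tilde x^s$ of this kind, with curves $x^s(t)$ and exponents $\alpha_s$. Choose $b\in\mathbb R^n$ such that the numbers $\langle b,\tilde x^s\rangle$ are distinct and $\operatorname{ord}\langle b,x^s(t)-\tilde x^s\rangle=1$ for every $s$. Let $P$ be the real $m\times m$ matrix whose $i$th column is $\sum_jb_jD_{ij}y$, and let $\chi$ be its characteristic polynomial. Neither depends on $s$.

By (3.15), along the $s$th curve the row vector $\lambda^{\mathsf T}(\langle b,x\rangle\mathrm{Id}-P)$ has order at least $\alpha_s-1$. Multiply it on the right by the adjugate of $\langle b,x\rangle\mathrm{Id}-P$ and add its entries. This gives

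$$
\operatorname{ord}\chi(\langle b,x^s(t)\rangle)\ge\alpha_s-1.
$$

The left side is the multiplicity $m_s\ge0$ of $\langle b,\tilde x^s\rangle$ as a root of $\chi$. Hence $\alpha_s\le m_s+1$, and so $\kappa(\tilde x^s)\le m_s+1$. Since $\sum_sm_s\le\deg\chi=m$, inequality (3.12) follows. □

For $m=1$, Theorem 3.5 recovers the generic quadratic growth in [7] for the present class of problems. Our last example shows that (3.12) is attained for every $m$, and that the order $m+1$ is needed when $m$ is odd.

*Example 3.2* Write $m=\nu_1+\dots+\nu_r$ with odd positive integers $\nu_s$, and choose distinct $w_1,\dots,w_r\in(-\frac12,\frac12)$. On $S=\mathbb R^m$, define

$$
f_k(x):=x_k\quad(k<m),\qquad f_m(x):=\prod_{s=1}^r(x_m-w_s)^{\nu_s+1}+\sum_{k<m}x_k(x_m^k-1).
$$

For small $A$, the functions $\zeta_k:=f_k^A(x)$, $k<m$, and $w:=x_m$ are linear coordinates. In these coordinates $f_m^A=H_A(\zeta,w)$, where $H_A$ is affine in $\zeta$. Consider the equations

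$$
\partial_w^j(H_A-\tau)(\zeta,\omega_s)=0,\qquad0\le j\le\nu_s,\quad1\le s\le r,
$$

in the $m+r$ unknowns $(\zeta,\tau,\omega)$. At $A=0$ they have the solution $\zeta=0$, $\tau=0$, $\omega_s=w_s$.

The Jacobian matrix at this solution is block triangular. The equations with $j<\nu_s$ have zero derivative in $\omega$. Their derivative in $(\zeta,\tau)$ is invertible, by Hermite interpolation with polynomials of degree less than $m$. The remaining equations have an invertible diagonal derivative in $\omega$. Thus a solution $(\hat\zeta,\hat\tau,\hat\omega)$ persists for every small $A$.

The $r$ points $(\hat\zeta,\hat\omega_s)$ share the value $y=(\hat\zeta,\hat\tau)$. Near the $s$th point,

$$
f_m^A-y_m+\sum_{k<m}\lambda_k(w)(f_k^A-y_k)=a_s(w)(w-\hat\omega_s)^{\nu_s+1},
$$

where $\lambda_k:=-\partial H_A/\partial\zeta_k$ and $a_s$ are positive. The right side is nonnegative, so the point is a local weakly efficient solution. Restricting to the line $\zeta=\hat\zeta$ shows that its order is at least $\nu_s+1$. Consequently, equality holds in (3.12) for almost every small $A$.
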